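# Semidefinite Programs and Convex Bodies with a Log-Polynomial Universal Barrier

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Interior-point methods follow a trajectory determined by a barrier function of the feasible region ([9, 10, 17, 19], etc.). The universal barrier of Nesterov and Nemirovskii [19] depends only on the shape of the region. For a nonempty bounded open convex set $\Omega\subset\mathbb R^k$ it is, up to normalization,
$$\Phi_\Omega(x)=\log\operatorname{vol}\,(\Omega-x)^\circ ,$$
where $^\circ$ denotes the polar body. The barrier used in practice for an SDP (semidefinite program) is a log-determinant, which depends on how the region is described.

Güler [9] showed that the universal barrier of a symmetric cone is a weighted sum of log-determinants. Kojima, Kojima and Hara [17] developed primal-dual methods in \*-subalgebras of real, complex and quaternion matrices, and remarked in their Section 5.1 that Güler's results apply to their cones. That remark concerns the cone before any constraint is imposed, whereas the central trajectory runs through the feasible region. This leads us to ask

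(a) for which SDPs in a \*-subalgebra the log-determinant is still the universal barrier after the constraints have been imposed, and

(b) more generally, which convex sets have a universal barrier that is a positive combination of logarithms of polynomials.

We answer both questions for bounded regions, and (b) also for cones.

The closest earlier results are of two kinds. Results of the first kind assume that a cone is homogeneous and deduce identities for its universal barrier ([6, 9, 15]). Results of the second kind recover a Jordan algebra from an identity satisfied by a barrier or a potential. The identity is self-scaledness in Hauser and Güler [11], parallelism of the third derivative in Hildebrand [12], and a homogeneous quadratic variance function in Casalis [4]. Myklebust and Tunçel [18] give a result of this kind for slices of the semidefinite cone. We assume neither a symmetry nor a differential identity, and the answer contains bodies, such as cubes and cylinders, whose conic hulls are not homogeneous. We are not aware of earlier work on (a) or on the converse direction of (b).

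Let $\mathbb K=\mathbb R$, $\mathbb C$ or $\mathbb H$. As in [17], a *\*-subalgebra* $\mathcal T$ of $\mathcal M_n(\mathbb K)$ is a real subalgebra that contains $I$ and is closed under conjugate transposition. We write $\mathcal T^h$ for its Hermitian part, $\tilde\rho$ for the standard representation by real matrices, and $A\bullet X=\operatorname{tr}\tilde\rho(A)^T\tilde\rho(X)$. Consider
$$(P)\qquad \text{minimize } A_0\bullet X\quad\text{subject to } A_j\bullet X=b_j\ (j=1,\dots,q),\ \ X\succeq O,\ \ X\in\mathcal T^h .$$
The primal part of its central trajectory minimizes $A_0\bullet X+\mu F(X)$, where $F(X)=-\log\det\tilde\rho(X)$. Thus (a) asks when $F$ and the universal barrier give the same trajectory for every $A_0$, up to a fixed rescaling of $\mu$.

We call a function on $\Omega$ *log-polynomial* if it equals $-\sum_i\alpha_i\log p_i$, where every $\alpha_i>0$ and the $p_i$ are real polynomials positive on $\Omega$. A *symmetric base* is a set $\{x\in\mathcal C:\operatorname{tr}x=1\}$, where $\mathcal C$ is the open cone of a Euclidean Jordan algebra, not necessarily simple. Simplices, Euclidean balls and the positive definite matrices of trace one in $\mathcal T^h$ are examples.

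Here is a small illustration. The cylinder $x^2+y^2<1$, $|z|<1$ is a product of two symmetric bases, and its universal barrier is
$$-\tfrac32\log(1-x^2-y^2)-\log(1-z^2)+\text{const}.$$
Describe it by three copies of the block $\begin{pmatrix}1+x&y\\y&1-x\end{pmatrix}$ and two copies each of $1+z$ and $1-z$. Then $F=2\Phi_\Omega+\text{const}$. Our results show that no such description exists for a pentagon, or for the spectral-norm ball of real $2\times2$ matrices.

Section 2 collects the facts we use on characteristic functions, hyperbolic forms and dual varieties.

Section 3 answers (a) and gives two further applications, taking the classification theorem for granted.

Section 4 proves two lemmas on forms.

Section 5 states and proves the classification. The main results are as follows.

- A bounded open convex set has a log-polynomial universal barrier if and only if it is affinely isomorphic to a Cartesian product of symmetric bases (Theorem 5.1).
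- The bounded regions that have a description $(P)$ in which $F$ is a multiple of the universal barrier are exactly those products in which the Albert algebra does not occur (Theorem 3.1).

## 2. Characteristic Functions, Hyperbolic Forms and Dual Varieties.

Let $E$ be a real vector space of dimension $m$. A *proper cone* $\mathcal K\subset E$ is a nonempty open convex cone whose closure contains no line, and $\mathcal K^*$ denotes its closed dual cone. The letter $c$ stands for a nonzero constant that may change from line to line.

The characteristic function of $\mathcal K$ is
$$\varphi_{\mathcal K}(x)=\int_{\mathcal K^*}\exp(-\langle x,\eta\rangle)\,d\eta .$$
It is homogeneous of degree $-m$ and tends to $\infty$ at the boundary. It extends holomorphically to $\mathcal K+iE$, where $|\varphi_{\mathcal K}(x+i\zeta)|\le\varphi_{\mathcal K}(x)$. If $\mathcal K$ is the cone over $\{1\}\times\Omega$ and $h_\Omega$ is the support function of $\Omega$, then
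$$\varphi_{\mathcal K}(1,x)=\int_{\mathbb R^k}\exp\big(\langle x,\eta\rangle-h_\Omega(\eta)\big)\,d\eta=k!\,\exp\Phi_\Omega(x).\tag{1}$$
Hence the universal barrier of a Cartesian product is the sum of those of its factors, up to a constant.

We refer to [5] for Euclidean Jordan algebras. Let $J=J_1\oplus\dots\oplus J_s$ be one, with simple ideals $J_i$, units $1_i$ and irreducible determinants $\det_i$. We identify $J$ with its dual by the trace form. Its open cone $\mathcal C$ is homogeneous and self-dual, and
$$\varphi_{\mathcal C}=c\prod_i \det\nolimits_i^{-\dim J_i/\operatorname{rank}J_i}.\tag{2}$$

A real form $P$ of degree $d$ is *hyperbolic* with respect to $e$ if $P(e)\ne0$ and, for every $x\in E$, all roots of $\lambda\mapsto P(x-\lambda e)$ are real. These roots are the *eigenvalues* of $x$. By Gårding [8], the points with positive eigenvalues form a convex cone, the *hyperbolicity cone*, which is the component of $\{P\ne0\}$ containing $e$. If all eigenvalues of $h$ vanish, then $P$ is invariant under translation by $h$. A hyperbolic form irreducible over $\mathbb R$ has smooth real zeros. It is therefore irreducible over $\mathbb C$, and its real zeros are Zariski dense in its complex zeros.

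For an irreducible form $P$, let $\mathcal X(P)\subset E^*_{\mathbb C}$ be the Zariski closure of $\{\tau\nabla P(\xi):P(\xi)=0,\ \tau\in\mathbb C\}$. This is the cone over the dual variety. Put
$$r(P)=\dim\mathcal X(P)-1,\qquad V(P)=\operatorname{span}\mathcal X(P).$$
The annihilator $V(P)^\perp$ is the space of translations that leave $P$ invariant. Also $r(P)=0$ exactly when $P$ is linear. A zero of $P$ is *generic* if it avoids a suitable proper algebraic subset of $\{P=0\}$. We use the following consequences of the reflexivity theorem ([20, Chapter 1]).

(D1) $\mathcal X(P)$ determines $P$ up to a constant. If $P(\xi)=0$ and $\nabla P(\xi)\neq0$ is a smooth point of $\mathcal X(P)$, then $\xi$ annihilates the tangent space at that point.

(D2) At a generic zero $\xi$, the point $y=\nabla P(\xi)$ is a smooth point of $\mathcal X(P)$, and the map $(\tau,\xi')\mapsto\tau\nabla P(\xi')$ from $\mathbb C\times\{P=0\}$ to $\mathcal X(P)$ is a submersion at $(1,\xi)$. The *contact space* $N_\xi=(T_y\mathcal X(P))^\perp$ contains $\xi$ and has dimension $m-1-r(P)$. On $N_\xi$ the form $P$ vanishes and $\nabla P$ is a multiple of $y$.

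By (D2), the Hessian $P''(\xi)$ maps $N_\xi$ into a line. Hence
$$\operatorname{rank}P''\le r(P)+2\quad\text{on }\{P=0\}.\tag{3}$$

## 3. SDPs Whose Log-Determinant Barrier Is Universal.

Let $\Omega$ be the set of positive definite feasible solutions of $(P)$, regarded as an open subset of its affine hull. For a product of symmetric bases, let $J_1,\dots,J_s$ be the simple ideals of all its factors, and put $\alpha_i=\dim J_i/\operatorname{rank}J_i$.

**Theorem 3.1.**

*(a) Assume that $\Omega$ is bounded and of positive dimension, and let $\kappa>0$. Then $F-\kappa\Phi_\Omega$ is constant if and only if $\Omega$ is affinely isomorphic to a product of symmetric bases on which*
$$\det\tilde\rho(X)=c\prod_i\det\nolimits_i^{\kappa\alpha_i}.\tag{4}$$
*In this case no $J_i$ is the Albert algebra.*

*(b) Every product of symmetric bases without an Albert ideal arises in this way from some SDP $(P)$ and some $\kappa$.*

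*Proof:* The equivalence in (a) follows from Theorem 5.1 (A).

Suppose that $J_1$ is the Albert algebra. We adapt the non-Desarguesian obstruction of Amini and Brändén [1]. For an idempotent $p\in J_1$ of rank at most two, take $X\in\overline\Omega$ whose $J_1$-component has support $1_1-p$ and whose other components are invertible. Put $U(p)=\ker\tilde\rho(X)$.

The dimension of this kernel is the order of vanishing of (4) along a segment from $X$ into $\Omega$. Hence $\dim U(p)=\nu\operatorname{rank}p$, where $\nu=\kappa\alpha_1$. The kernel of a sum of positive semidefinite matrices is the intersection of their kernels. Taking midpoints shows that $U(p)$ does not depend on $X$ and that $U(p)\cap U(p')=U(p\wedge p')$.

The idempotents of ranks one and two are the points and lines of the octonion projective plane. Counting dimensions, the spaces of two distinct points span the space of their line. If a point $p$ is not on a line $L$, then $U(p)+U(L)$ has dimension $3\nu$. It contains the space of every point, since every point lies on a line through $p$ and a point of $L$. Call this space $U(1_1)$. Then $U$ embeds the lattice of the plane into a lattice of subspaces.

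Subspace lattices satisfy the Arguesian identity, which implies Desargues' theorem in a projective plane [13]. The octonion plane is not Desarguesian [3], a contradiction.

For (b), every other simple $J_i$ has a unital representation by real symmetric matrices, whose determinant is $\det_i^{k_i}$ for some integer $k_i$. Choose $\kappa$ so that all $\kappa\alpha_i/k_i$ are integers, and take the block diagonal matrix with $\kappa\alpha_i/k_i$ copies of the $i$th representation. Its affine range over the product of bases is cut out by linear equations, and (4) holds. ∎

**Corollary 3.2.** *Let $\mathcal K$ be a proper cone. Then $\log\varphi_{\mathcal K}$ is log-polynomial if and only if $\mathcal K$ is symmetric.*

*Proof:* Sufficiency is (2). For necessity we may assume $m\ge2$. Restrict to a bounded base $\{\ell=1\}$ and apply Theorem 5.1 (B). The exponent of $\ell$ in $\varphi_{\mathcal K}$ is $N-1$. By unique factorization it cannot be positive, so $N=1$. ∎

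**Corollary 3.3.** *Let $\|\cdot\|$ be a norm on $\mathbb R^k$. The Fourier transform of $\exp(-\|\eta\|)$ equals $\prod_jp_j^{-\alpha_j}$, with positive polynomials $p_j$ and exponents $\alpha_j>0$, if and only if in suitable linear coordinates the norm is a sum of Euclidean norms of disjoint groups of coordinates.*

*Proof:* Sufficiency is the formula for the Poisson kernel. Conversely, let $\Omega$ be the open unit ball of the dual norm. By (1) and analytic continuation, $\exp\Phi_\Omega(x)=c\prod_j|p_j(ix)|^{-\alpha_j}$ near $0$. The identity persists on $\Omega$, because the left side is finite and analytic there. Each $|p_j(ix)|^2$ is a real polynomial, so $\Omega$ is a product of symmetric bases.

Each factor is centrally symmetric. Its center is an interior point and is the midpoint of two primitive idempotents. Its Jordan algebra therefore has rank at most two, and the factor is an ellipsoid. ∎

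In probabilistic terms, a nondegenerate symmetric 1-stable law has a density of this form only if it is a linear image of independent spherical Cauchy vectors.

## 4. Two Lemmas on Forms.

Let $P$ be an irreducible form, $x_0$ a generic zero, $y=\nabla P(x_0)$ and $r=r(P)$. Write $N_0$ for the contact space at $x_0$. Choose linear coordinates $x=(t,u,w)$ such that $t=\langle y,x\rangle$, $u$ has $r$ components, and $N_0=\{t=0,\ u=0\}$. By (D2),
$$P(t,u,w)=g(w)\,t-\tfrac12u^TB(w)u+(\text{terms of type }t^2,\ tu,\ u^3),\qquad g(x_0)=1 .\tag{5}$$

Let $(\tau,v,z)$ be the dual coordinates. Near $y=(1,0,0)$, the variety $\mathcal X(P)$ is the cone over a graph $\{(1,v,\sigma(v))\}$ with $\sigma(0)=0$ and $\sigma'(0)=0$. Define
$$S(w)=\langle\sigma''(0),w\rangle .$$
This is a symmetric $r\times r$ matrix that depends *linearly* on $w$.

At a zero $(t,u,w)$ of $P$ near $x_0$, the normalized gradient has $v=-B(w)u/g(w)+O(|u|^2)$. By (D1), $u+S(w)v=O(|v|^2)$. Comparing linear terms gives
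$$S(w)B(w)=g(w)I .\tag{6}$$
In particular, $\det S$ is a form of degree $r$ that divides $g^r$. Let $\operatorname{res}:E^*_{\mathbb C}\to(N_0)^*_{\mathbb C}$ denote restriction.

**Lemma 4.1.** *Let $f$ be an irreducible factor of $g$.*

*(a) $\mathcal X(f)\subset\overline{\operatorname{res}\mathcal X(P)}$. In particular $r(f)\le r$.*

*(b) If $f^2\nmid g$ and $a$ is the multiplicity of $f$ in $\det S$, then*
$$\dim\big(\mathcal X(P)\cap\operatorname{res}^{-1}\mathcal X(f)\big)\ge r(f)+1+a .$$

*Proof:* (a) This is an instance of the specialization of conormal varieties [16], and we give a direct argument. The polynomial $Q_\epsilon=\epsilon^{-1}P(\epsilon t,\epsilon u,w)$ is irreducible for $\epsilon\ne0$, and $Q_0=t\,g(w)$.

Choose coordinates $(x_1,x')$ in which the coefficient of $x_1^{\deg P}$ in $Q_0$ is nonzero. The discriminant of $Q_\epsilon$ in $x_1$ is $\epsilon^jD(\epsilon,x')$ with $D(0,\cdot)\not\equiv0$. Near a point where $D(0,x')\neq0$, the roots form a bounded covering that is unramified off $\epsilon=0$. They are therefore holomorphic functions of $x'$ and of a root of $\epsilon$.

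Hence the tangent covectors along an open piece of $\{f=0\}$ are limits of tangent covectors of $\{Q_\epsilon=0\}$. The latter have the form $(\epsilon\tau,\epsilon v,z)$ with $(\tau,v,z)\in\mathcal X(P)$. Taking the last component proves (a).

(b) Let $\xi\in(N_0)_{\mathbb C}$ be a generic zero of $f$. Along a line through $\xi$ transversal to $\{f=0\}$, the form $g$ has a simple zero. By (6), the local Smith form of $S$ has $a$ entries with a simple zero and $r-a$ units. Hence $\operatorname{rank}B(\xi)=a$. By (5), $\nabla P(\xi)=0$ and
$$P''(\xi)=\begin{pmatrix}*&*&\nabla g(\xi)^T\\ *&-B(\xi)&O\\ \nabla g(\xi)&O&O\end{pmatrix}.$$
This matrix has rank $a+2$, and $\operatorname{res}$ maps its range onto the line $\mathbb C\nabla f(\xi)$.

Put $q(x)=\frac12P''(\xi)[x,x]$, so that $\epsilon^{-2}P(\xi+\epsilon x)\to q(x)$. By the implicit function theorem, $\nabla q(x)\in\mathcal X(P)$ whenever $q(x)=0$. These gradients form a nondegenerate quadric cone of dimension $a+1$ that spans the range of $P''(\xi)$. Some component of this cone is mapped onto $\mathbb C\nabla f(\xi)$.

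Thus $\operatorname{res}:\mathcal X(P)\to(N_0)^*_{\mathbb C}$ has fibers of dimension at least $a$ over a dense subset of $\mathcal X(f)$. This proves (b). ∎

The next lemma is the hyperbolic case of equality in Segre's inequality for dual varieties; see [7, Section 1.B] for that inequality and its history. The step from a quadratic inverse Hessian to a Jordan algebra is close to the arguments of [4] and [12].

**Lemma 4.2.** *Let $P$ be an irreducible form of degree $d$, hyperbolic with respect to $e$, and suppose that $2\dim V(P)\ge d\,(r(P)+2)$. Then equality holds, and $E/V(P)^\perp$ is a simple Euclidean Jordan algebra with unit $e$ and determinant $P/P(e)$.*

*Proof:* We may assume that $V(P)=E^*$, $d\ge2$ and $P(e)=1$. Put $G=-\log P$. Then $G''(e)[h,h]$ is the sum of the squared eigenvalues of $h$, so $G''(e)$ is positive definite. It follows that $P''(e)$ is negative definite on $\ker\nabla P(e)$. Since $P''(e)[e,e]>0$, the matrix $P''(e)$ is nonsingular.

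Put $j=m-r(P)-2\geq0$. By (3), $P^j$ divides $\det P''$, and if $j\ge1$ then $P^{j-1}$ divides the adjugate of $P''$. Comparing degrees gives $dj\le m(d-2)$, which is the reverse of the assumed inequality. So equality holds, $\det P''=cP^j$, and $P\cdot(P'')^{-1}$ is a polynomial matrix. By Euler's identities,
$$\Pi(x):=G''(x)^{-1}=\frac{xx^T}{d-1}-P(x)P''(x)^{-1}.$$
Therefore $\Pi$ is a homogeneous quadratic polynomial.

Use $G''(e)$ as the inner product, and define $h\circ h'=L_hh'=-\frac12G'''(e)[h,h',\cdot]$. This product is commutative with unit $e$, and each $L_h$ is self-adjoint. Expand
$$-\nabla G(e+h)=e-h+h_2-h_3+h_4-\cdots,$$
where $h_n$ is homogeneous of degree $n$ in $h$ and $h_2=h^2$. The derivatives $Dh_n$ are self-adjoint, because they are the homogeneous parts of $G''(e+h)$ up to sign. Inverting the series for $G''$ gives
$$\Pi(e+h)=I+2L_h+\Pi(h),\qquad \Pi(h)=4L_h^2-Dh_3 .$$
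The identity $\Pi(x)(-\nabla G(x))=x$ now yields
$$h_n-2L_hh_{n-1}+\Pi(h)h_{n-2}=0\qquad(n=3,4),$$
where $h_1=h$.

For $n=3$, since $(Dh_3)h=3h_3$, we get $h_3=h\circ h^2$. Hence $\Pi(h)=2L_h^2-L_{h^2}$. For $n=4$ we then get $h_4=h^2\circ h^2$. Its derivative $4L_{h^2}L_h$ is self-adjoint, so $L_h$ commutes with $L_{h^2}$. This is the Jordan identity.

Thus $E$ is a Euclidean Jordan algebra with quadratic representation $\Pi$, and $-\nabla G(x)=\Pi(x)^{-1}x=x^{-1}$. On each simple ideal the inner product is a positive multiple of the trace form. So $P$ is a product of positive powers of the determinants of the simple ideals. Since $P$ is irreducible, there is one ideal and the power is one. ∎

## 5. Classification of Log-Polynomial Universal Barriers.

Homogenizing a log-polynomial universal barrier leads, by (1), to the following condition on a proper cone $\mathcal K$ and a linear form $\ell\in\operatorname{int}\mathcal K^*$:
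$$\varphi_{\mathcal K}=c\,\ell^{\beta}\prod_{i=1}^sP_i^{-\alpha_i},\qquad\alpha_i>0,\quad\beta\in\mathbb R .\tag{7}$$
Here the $P_i$ are real irreducible forms, positive on $\mathcal K$, and $\ell,P_1,\dots,P_s$ are pairwise non-proportional. With $d_i=\deg P_i$, homogeneity gives $\beta=\sum_i\alpha_id_i-m$.

**Theorem 5.1.**

*(A) A nonempty bounded open convex set $\Omega\subset\mathbb R^k$, $k\ge1$, has a log-polynomial universal barrier if and only if it is affinely isomorphic to a Cartesian product of symmetric bases. In that case*
$$\Phi_\Omega=-\sum_i\frac{\dim J_i}{\operatorname{rank}J_i}\log\det\nolimits_i+\text{const},$$
*where $J_i$ runs over the simple ideals of all the factors.*

*(B) Suppose that $m\ge2$ and (7) holds. Then there are simple Euclidean Jordan algebras $J_i$ and linear surjections $\pi_i:E\to J_i$ such that*
$$P_i=c\det\nolimits_i\circ\,\pi_i,\qquad\alpha_i=1+\frac{r(P_i)}2=\frac{\dim J_i}{\operatorname{rank}J_i},\qquad\ell\notin\mathcal X(P_i).$$
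*Moreover, $\beta=N-1$ for a positive integer $N$, and $\pi=(\pi_1,\dots,\pi_s)$ maps $\mathcal K\cap\{\ell=1\}$ bijectively onto a product of $N$ symmetric bases.*

**Remark.** The exponents must be positive, since $\exp\Phi_\Omega$ is a rational function for every polytope. Boundedness also matters: the paraboloid $\{t>|u|^2\}$ has a log-polynomial universal barrier, when this is defined by the integral in (1). We do not classify unbounded regions other than cones.

The sufficiency and the formula in (A) follow from (1) and (2), and the necessity follows from (B). We prove (B) by induction on $m$, through five lemmas. In Lemmas 5.2 to 5.5 we assume (7) and $m\ge2$.

**Lemma 5.2.** *Each $P_i$ is hyperbolic with respect to every $e\in\mathcal K$, and $\mathcal K$ is the hyperbolicity cone of $\prod_iP_i$.*

*Proof:* On the tube $\mathcal K+iE$ the form $\ell$ has no zeros. Off the zeros of the $P_j$, analytic continuation gives $|\varphi_{\mathcal K}|=c|\ell|^\beta\prod_j|P_j|^{-\alpha_j}$. Since $\varphi_{\mathcal K}$ is holomorphic, no $P_j$ vanishes in the tube. This gives hyperbolicity.

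At a nonzero boundary point, $\ell>0$ and $\varphi_{\mathcal K}\to\infty$, so some $P_j$ vanishes there. Hence $\mathcal K$ is a component of $\{\prod_jP_j\ne0\}$. ∎

The next lemma uses the localization method of Atiyah, Bott and Gårding [2].

**Lemma 5.3.** *For every $i$ and every generic real zero $\xi$ of $P_i$, the contact space $N_\xi$ contains a nonzero point of $\overline{\mathcal K}$.*

*Proof:* Fix $e\in\mathcal K$. By genericity, $\ell(\xi)\neq0$, $P_j(\xi)\ne0$ for $j\ne i$, and $\langle\nabla P_i(\xi),e\rangle\neq0$. Let $y=\pm\nabla P_i(\xi)$, with the sign chosen so that $\langle y,e\rangle>0$. We first show that $y\in\partial\mathcal K^*$.

Suppose not. Choose a smooth compactly supported $\chi\ge0$ with $\chi(y)>0$ and with support disjoint from $\partial\mathcal K^*$. Write $\chi(\eta)=\int\psi(\zeta)\exp(-i\langle\zeta,\eta\rangle)\,d\zeta$ with a Schwartz function $\psi$. Then
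$$I(\lambda):=\int_{\mathcal K^*}\chi(\eta)\exp(-\langle e+i\lambda\xi,\eta\rangle)\,d\eta=\int\psi(\zeta)\,\varphi_{\mathcal K}(e+i\zeta+i\lambda\xi)\,d\zeta .$$
The first integral is the Fourier transform of a test function. So $I(\lambda)$ decays faster than every power of $\lambda$ as $\lambda\to\infty$.

In the second integral, the region $|\zeta|>\lambda^{1/3}$ also contributes less than every power, since $|\varphi_{\mathcal K}|\le\varphi_{\mathcal K}(e)$ there. Uniformly for $|\zeta|\le\lambda^{1/3}$,
$$P_i(e+i\zeta+i\lambda\xi)=\pm(i\lambda)^{d_i-1}\langle y,e+i\zeta\rangle\,(1+O(\lambda^{-1/3})),$$
while $\ell$ and the other $P_j$ are asymptotic to their values at $i\lambda\xi$. Hence
$$\lambda^{m-\alpha_i}|I(\lambda)|\to c\left|\int\psi(\zeta)\langle y,e+i\zeta\rangle^{-\alpha_i}d\zeta\right|=\frac c{\Gamma(\alpha_i)}\int_0^\infty\chi(\tau y)\exp(-\tau\langle y,e\rangle)\,\tau^{\alpha_i-1}d\tau .$$
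This limit is nonzero, a contradiction.

So there is a nonzero $x\in\overline{\mathcal K}$ with $\langle y,x\rangle=0$. For real zeros $\xi'$ near $\xi$, the covectors $\pm\nabla P_i(\xi')$, taken with the same sign, also lie in $\mathcal K^*$. By (D2), $x$ is therefore nonnegative on a real neighborhood of $y$ in $\mathcal X(P_i)$. It vanishes at $y$, so it annihilates the tangent space there. ∎

Call $P_i$ a *boundary factor* if it vanishes on a nonempty relatively open subset of $\partial\mathcal K$. These subsets together are dense in $\partial\mathcal K$. Let $P=P_i$ be a boundary factor, let $x_0$ be a generic point of such a subset, and use the notation of Section 4 with real coordinates.

The following lemma shows that (7) is inherited by a cone of smaller dimension.

**Lemma 5.4.** *We have $\alpha_i=1+r/2$. Let $\mathcal K'$ be the component of $\{w\in N_0: g(w)\prod_{j\ne i}P_j(w)\ne0\}$ that contains $x_0$. Then $\mathcal K'$ is a proper cone in $N_0$, it is contained in $\overline{\mathcal K}$, and*
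$$\varphi_{\mathcal K'}=c\,\ell^\beta(\det S)^{1/2}\,g^{-\alpha_i}\prod_{j\ne i}P_j^{-\alpha_j}.\tag{8}$$
*In particular $(\mathcal K',\ell|_{N_0})$ satisfies a condition of the form (7), and every irreducible factor of $g$ not proportional to $\ell$ occurs among its forms.*

*Proof:* Near $x_0$ we have $\mathcal K=\{P>0\}$. Convexity gives $B(x_0)\succeq O$. By (6) and connectedness, $S(w)\succ O$ on $\mathcal K'$.

Let $\mathcal K_\epsilon=\{(t,u,w):(\epsilon^2t,\epsilon u,w)\in\mathcal K\}$. For small $\epsilon>0$ this cone contains $e^0=(1,0,x_0)$. It is the hyperbolicity cone of $\epsilon^{-2}\prod_jP_j(\epsilon^2t,\epsilon u,w)$. By (5) and (6), these forms converge to
$$g(w)\big(t-\tfrac12u^TS(w)^{-1}u\big)\prod_{j\ne i}P_j(w).$$
The limit is nonzero at $e^0$, so it is hyperbolic with respect to $e^0$. It has no zeros on the connected open set
$$\mathcal K_0=\{(t,u,w):w\in\mathcal K',\ t>\tfrac12u^TS(w)^{-1}u\},$$
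and it tends to zero at every boundary point of this set. So $\mathcal K_0$ is its hyperbolicity cone, and the projection $\mathcal K'$ of $\mathcal K_0$ is convex.

Eigenvalues with respect to $e^0$ converge locally uniformly as $\epsilon\to0$. Thus, for $w\in\mathcal K'$, the point $(\epsilon^2,0,w)$ lies in $\mathcal K$ for small $\epsilon$. Hence $\mathcal K'\subset\overline{\mathcal K}$, and $\mathcal K'$ and $\mathcal K_0$ are proper.

Fix a hyperplane through $e^0$ that cuts $\mathcal K_0$ in a bounded set. The sections of $\mathcal K_\epsilon$ by this hyperplane converge to that of $\mathcal K_0$ in the Hausdorff metric. By (1), $\varphi_{\mathcal K_\epsilon}\to\varphi_{\mathcal K_0}$ pointwise on $\mathcal K_0$.

A covector $(\tau,v,z)$ with $\tau>0$ lies in $\mathcal K_0^*$ exactly when $z-v^TS(\cdot)v/(2\tau)\in(\mathcal K')^*$. Integrating over $z$, then $v$, then $\tau$, we obtain
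$$\varphi_{\mathcal K_0}(1,0,w)=c\,\varphi_{\mathcal K'}(w)\det S(w)^{-1/2}.$$
On the other hand, by (7),
$$\varphi_{\mathcal K_\epsilon}(1,0,w)=\epsilon^{r+2}\varphi_{\mathcal K}(\epsilon^2,0,w)\sim c\,\epsilon^{r+2-2\alpha_i}\,\ell(w)^\beta g(w)^{-\alpha_i}\prod_{j\ne i}P_j(w)^{-\alpha_j}.$$
Comparing the two expressions gives $2\alpha_i=r+2$ and (8).

Finally, every irreducible factor of $\det S$ divides $g$, and its multiplicity in $\det S$ is at most $r<2\alpha_i$. So in (8) every irreducible factor other than $\ell$ has a negative exponent. ∎

**Lemma 5.5.** *Assume that Theorem 5.1 (B) holds in dimensions from $2$ to $m-1$. Then every boundary factor $P$, of degree $d$, satisfies $2\dim V(P)\ge d(r(P)+2)$.*

*Proof:* This is clear for $d=1$. Let $d\ge2$, so that $r=r(P)\ge1$. We distinguish two cases.

(i) Suppose that for some generic boundary point $x_0$, the form $g$ has a real irreducible factor $f$ not proportional to $\ell$. Then $\dim N_0\ge2$, and the induction hypothesis applies to $\mathcal K'$. It shows that $f$ is irreducible over $\mathbb C$, that its exponent in (8) is $-(1+r(f)/2)$, and that
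$$2\dim V(f)=(r(f)+2)\deg f,\qquad\ell|_{N_0}\notin\mathcal X(f).\tag{9}$$

Let $n$ and $a$ be the multiplicities of $f$ in $g$ and in $\det S$. Reading the exponent of $f$ from (8) gives
$$r(f)+2\ge n(r+2)-a .\tag{10}$$
We have $a\le r$, and $r(f)\le r$ by Lemma 4.1 (a). Hence $n=1$ and $r(f)+a\ge r$.

By Lemma 4.1 (b), the closed set $\mathcal X(P)\cap\operatorname{res}^{-1}\mathcal X(f)$ has dimension at least $r(f)+1+a\ge r+1$. Since $\mathcal X(P)$ is irreducible of dimension $r+1$, we conclude that
$$r(f)+a=r,\qquad\overline{\operatorname{res}\mathcal X(P)}=\mathcal X(f).\tag{11}$$

The same conclusion holds for every factor of $g$ other than $\ell$. By (D1), $f$ is therefore the only such factor. Nor can $\ell$ divide $g$, since Lemma 4.1 (a) and (11) would then contradict (9). Hence $g=cf$ and $\det S=cf^a$. This gives $\deg f=d-1$ and $a(d-1)=r$.

The space $V(P)$ contains $T_y\mathcal X(P)=\ker\operatorname{res}$, of dimension $r+1$, and it restricts onto $V(f)$. Therefore
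$$2\dim V(P)=2(r+1)+(d-1)(r-a+2)=d(r+2).$$

(ii) Suppose that $g=c\ell^{d-1}$ at every generic point of an open piece of the boundary. Then $\det S=c\ell^r$. Since $S(x_0)\succ O$ and $S(w)$ is symmetric, this forces
$$S(w)=\frac{\ell(w)}{\ell(x_0)}S(x_0).$$
So the first and second derivatives of a parametrization of $\mathcal X(P)$ at $y$ span $T_y\mathcal X(P)+\mathbb C\ell$. This space has dimension $r+2$, because $\ell(x_0)>0$.

This holds for all $y$ in a real open piece of $\mathcal X(P)$. The derivative of the subspace $T_y\mathcal X(P)+\mathbb C\ell$ then lies in the subspace itself, so the subspace is locally constant. It follows that $\dim V(P)=r+2$ and $\ell\in V(P)$.

Consequently, the real contact space at a generic real zero $\xi$ is $\mathbb R\xi+V(P)^\perp$. By Lemma 5.3 it contains a nonzero $x\in\overline{\mathcal K}$. Since $\ell(x)>0$, we have $x\notin V(P)^\perp$. So one of $\pm\xi$ lies in the closed hyperbolicity cone of $P$.

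A generic real line $\{x'-\lambda e\}$ meets $\{P=0\}$ in $d$ distinct generic real points. Only the first and the last of them have eigenvalues of one sign. Thus $d=2$, and $2\dim V(P)=d(r+2)$. ∎

The last lemma will produce the product decomposition. Its second step is a form of Kadison's anti-lattice argument [14].

**Lemma 5.6.** *Let $J=J_1\oplus\dots\oplus J_s$ be a Euclidean Jordan algebra with simple ideals $J_i$. Let $W$ be a subspace that contains the unit and satisfies $\dim(W\cap J_i)\le1$ for all $i$. Suppose that for every $z\in J$ the set $\{w\in W:w\succeq z\}$ has a least element $M(z)$. Then there is a partition $B_1,\dots,B_N$ of $\{1,\dots,s\}$ such that $W$ is spanned by the elements $1_{B_j}=\sum_{i\in B_j}1_i$.*

*Proof:* We use the following observation. If $p,p'\succeq0$ are orthogonal and $0\preceq x\preceq p,\,p'$, then $\langle x,x\rangle\le\langle p,p'\rangle=0$, so $x=0$.

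(i) Let $w=w_+-w_-\in W$ be the decomposition into positive and negative parts. Both $0$ and $w$ dominate $-w_-$. Hence
$$0\preceq M(-w_-)+w_-\preceq w_-,\ w_+ .$$
So $-w_-=M(-w_-)\in W$. Applying this to $w-\lambda1$ for all real $\lambda$, we see that $W$ contains the spectral idempotents of each of its elements. In particular, $W$ is a Jordan subalgebra.

(ii) Let $p\in W$ be an idempotent, and suppose that its component $p_i$ is neither $0$ nor $1_i$. Choose primitive idempotents under $p_i$ and under $1_i-p_i$. Since $J_i$ is simple, they are the diagonal matrix units of a copy of the real symmetric $2\times2$ matrices in $J_i$. In this copy put
$$z=\begin{pmatrix}-1&\sqrt2\\ \sqrt2&-1\end{pmatrix}.$$
Then $z\preceq p$ and $z\preceq1-p$, and $z$ has a positive eigenvalue. It follows that $z\preceq M(z)\preceq p,\,1-p$.

By the observation, the components of $M(z)$ outside $J_i$ vanish. Moreover $M(z)\not\preceq0$, because $M(z)\succeq z$. The observation then also gives $M(z)\not\succeq0$. By (i), $M(z)_+$ and $M(z)_-$ are linearly independent elements of $W\cap J_i$, a contradiction.

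Thus every idempotent of $W$ is a sum of units $1_i$. So $W$ is a unital subalgebra of $\operatorname{span}\{1_i\}\cong\mathbb R^s$, and it has the stated form. ∎

We now carry out the induction step of Theorem 5.1 (B). For $m=2$ the hypothesis of Lemma 5.5 is vacuous.

Let $\mathcal B$ be the set of indices of boundary factors. By Lemmas 5.4, 5.5 and 4.2, for each $i\in\mathcal B$ there is a surjection $\pi_i:E\to J_i$ onto a simple algebra such that $P_i=c\det_i\circ\,\pi_i$ and
$$\alpha_i=1+r(P_i)/2=\dim J_i/\operatorname{rank}J_i .$$
Let $J=\bigoplus_{i\in\mathcal B}J_i$, with open cone $\mathcal C$, and let $\pi=(\pi_i)_{i\in\mathcal B}$.

We have $\mathcal K\subset\pi^{-1}(\mathcal C)$. If the inclusion were strict, then $\partial\mathcal K$ would have a nonempty open piece on which no boundary factor vanishes. Hence $\mathcal K=\pi^{-1}(\mathcal C)$. It follows that $\pi$ is injective and $\pi^*(\overline{\mathcal C})=\mathcal K^*$.

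For $\eta\in\mathcal K^*$ put
$$Z(\eta)=\{z\in\overline{\mathcal C}:\pi^*z=\eta\}.$$
This is a compact convex subset of an affine space of dimension $b=\dim J-m$. Let $\omega(\eta)$ be its $b$-dimensional volume. Since $\ell$ is interior to $\mathcal K^*$, the set $Z(\ell)$ meets $\mathcal C$, and $\omega(\ell)>0$. By (2) and Fubini's theorem,
$$\prod_{i\in\mathcal B}P_i(x)^{-\alpha_i}=c\int_{\mathcal K^*}\exp(-\langle x,\eta\rangle)\,\omega(\eta)\,d\eta .\tag{12}$$

*Every factor is a boundary factor.* For $\eta\in\mathcal K^*$, the set $Z(\eta+\ell)$ contains a translate of $Z(\ell)$. So on $\mathcal K\cap\{\ell=1\}$ the integral in (12) is at least $\exp(-1)\,\omega(\ell)\varphi_{\mathcal K}(x)$. By (7), the product $\prod_{j\notin\mathcal B}P_j^{-\alpha_j}$ is bounded on this base. But by Lemma 5.3, every $P_j$ vanishes at some point of the closure of the base. Hence $\mathcal B=\{1,\dots,s\}$, and $\beta=\dim J-m=b$.

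*The fibers are homothetic.* Let $W=\{z\in J:\pi^*z\in\mathbb R\ell\}$, which has dimension $b+1$. Composing $\pi$ with automorphisms of the simple cones, we may assume that $1\in W$. Each $\pi_i^*$ is injective, so $\dim(W\cap J_i)\le1$. If $b=0$, then $W=\mathbb R1$.

Let $b\geq1$, and put $\theta(\eta)=\max\{\lambda:\eta-\lambda\ell\in\mathcal K^*\}$. By (7), the left side of (12) equals $c\,\ell^{-b}\varphi_{\mathcal K}$. This is a constant multiple of the Laplace transform of $\theta^b$ on $\mathcal K^*$. Both $\theta$ and $\omega^{1/b}$ are concave, the latter by the Brunn–Minkowski inequality, so both are continuous in the interior. Uniqueness of Laplace transforms gives
$$\omega(\eta)=\theta(\eta)^b\,\omega(\ell)\qquad(\eta\in\operatorname{int}\mathcal K^*).$$

Take $\eta_0\in\partial\mathcal K^*$, $z_0\in Z(\eta_0)$ and $\lambda>0$. Then
$$z_0+\lambda Z(\ell)\subset Z(\eta_0+\lambda\ell).$$
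The two sides are compact convex sets of the same positive volume, so they are equal. This also shows that $Z(\eta_0)=\{z_0\}$. Consequently $(z_0+W)\cap\overline{\mathcal C}=z_0+(W\cap\overline{\mathcal C})$.

Every coset of $W$ contains such a point $z_0$, because every line parallel to $\ell$ meets $\partial\mathcal K^*$. Hence each set $\{w\in W:w\succeq z\}$ has a least element, and Lemma 5.6 applies.

*The product decomposition.* In both cases, $W$ is spanned by $1_{B_1},\dots,1_{B_N}$ for a partition with $N=b+1$ parts. Each $\pi^*1_{B_j}$ is a positive multiple of $\ell$. After rescaling $\pi$ on each part, we may assume that $\pi^*1_{B_j}=\ell$. The subspace $\pi(E)$ has codimension $N-1$, so it is exactly the subspace on which the $N$ partial traces $\langle1_{B_j},\cdot\rangle$ agree. Therefore
$$\pi(\mathcal K\cap\{\ell=1\})=\{x\in\mathcal C:\langle1_{B_j},x\rangle=1\ (j=1,\dots,N)\},$$
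which is a product of $N$ symmetric bases.

It remains to show that $\ell\notin\mathcal X(P_i)$. At a real zero, the gradient of $\det_i$ is a multiple of a primitive idempotent. By density, $z^2=(\operatorname{tr}z)z$ for all $z\in\mathcal X(\det_i)$. Suppose that $\ell=\pi_i^*z$ for such a $z$. Then $z$ is real and lies in $W\cap J_i$, so it is a nonzero multiple of $1_i$. The quadratic identity forces $\operatorname{rank}J_i=1$. Then $P_i$ is proportional to $\ell$, which was excluded in (7). Theorem 5.1 follows. ∎
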